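\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Esf}{\mathsf{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\tphi}{\widetilde{\varphi}}
\newcommand{\Bnu}{\boldsymbol{\nu}}
\newcommand{\uE}{u_{\mathrm{E}}}
\newcommand{\buE}{\bar u_{\mathrm{E}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
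\newtheorem{lem}[thm]{Lemma}
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypR}{Hypothesis (R$_q$)}
\newtheorem*{hypLT}{Hypotheses (LT)}
\newtheorem*{hypET}{Hypotheses (ET)}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{A Short Proof of Local Exponential Turnpike Theorems\\
for Deterministic Meanfield Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Lagrangian and Eulerian exponential turnpike theorems of
Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat, in a corrected form. Two examples show that the
printed statements are false. Under the same stabilizability and detectability hypotheses, and for
a small terminal Hessian, we prove them for all Pontryagin triples that stay near the stationary
one. Nearness is measured in $L^2$ if the lifted Hamiltonian and terminal cost are twice Fr\'echet
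differentiable at the stationary triple; the original proof uses both this nearness and this
differentiability. The differentiability can be dropped if the stationary triple is bounded and
nearness is measured in $L^\infty$. The proof applies Gr\"onwall's lemma to two explicit quadratic
forms, one forward and one backward in time, and adds the results. It needs no Riccati equation,
diagonalization or observability estimate.
\end{abstract}

{\footnotesize
\textbf{Keywords:} Meanfield Optimal Control, Exponential Turnpike Property, Lyapunov Functions,
Lagrangian Lift.

\smallskip
\textbf{MSC2020 Subject Classification:} 49K15, 49N80, 49Q22, 93D30.
}

\tableofcontents

\section{Introduction}

An optimal control problem has the exponential turnpike property if its solutions are exponentially
close to a steady state away from the two ends of the time interval. For nonlinear systems, this is
usually deduced from the hyperbolicity of the linearized Pontryagin system \cite{TZ15,TZZ18,TZ25}.
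Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST26} recently applied this approach to
deterministic meanfield problems, which come in two forms.
\begin{itemize}
\item[$\diamond$] In the \emph{Eulerian} form, the state is a probability measure on $\R^d$:
\[
(\Pcal_{\mathrm E})\quad\left\{
\begin{aligned}
&\min\ \int_0^T\!\!\int_{\R^d} L\big(\mu(t),x,\uE(t,x)\big)\dd\mu(t)(x)\dd t+\varphi(\mu(T)),\\
&\text{s.t. }\ \partial_t\mu(t)+\mathrm{div}_x\big(v(\mu(t),\cdot,\uE(t,\cdot))\mu(t)\big)=0,
\qquad \mu(0)=\mu^0 .
\end{aligned}\right.
\]
\item[$\diamond$] In the \emph{Lagrangian} form, it is a square-integrable random variable:
\[
(\Pcal_{\mathrm L})\quad\left\{
\begin{aligned}
&\min\ \int_0^T\mathbb{E}\big[L\big(X(t)_\sharp\P,X(t),u(t)\big)\big]\dd t+\varphi(X(T)_\sharp\P),\\
&\text{s.t. }\ \dot X(t)=v\big(X(t)_\sharp\P,X(t),u(t)\big),\qquad X(0)=X^0 .
\end{aligned}\right.
\]
\end{itemize}
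The associated static problem is to minimize the running cost subject to $v=0$. Let
$\bar Z=(\bar X,\bar\Psi,\bar u)$ be a stationary state-costate-control triple with a stabilizable
and detectable linearization, and let $\tphi(X):=\varphi(X_\sharp\P)$. Theorem~4.1 of \cite{BCST26}
asserts that there are $\eps,\alpha,c>0$, independent of $T$, such that if
\begin{equation}\label{eq:small}
\|X^0-\bar X\|+\|\nabla\tphi(\bar X)+\bar\Psi\|+\|\nabla^2\tphi(\bar X)\|\le\eps,
\end{equation}
then every optimal Pontryagin triple $Z=(X,\Psi,u)$ satisfies
\begin{equation}\label{eq:claim}
\|Z(t)-\bar Z\|\le c\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big).
\end{equation}
The norms are those of $L^2$. Theorem~4.8 of \cite{BCST26} is the Eulerian counterpart.

\paragraph*{Overview of contributions.}
These two statements are false as printed, so we do not prove them word for word. The proof in
\cite{BCST26} uses two properties which do not follow from the stated hypotheses.
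\begin{itemize}
\item[$\diamond$] \emph{Localization.} The triple is supposed to stay close to $\bar Z$
\cite[(4.6)]{BCST26}. This bound is later recovered only from inequalities which presuppose it.
Without it, the conclusion can fail (Example~\ref{ex:far}).
\item[$\diamond$] \emph{Fr\'echet expansion.} The lifted gradients are linearized with a remainder
that is negligible in $L^2$ \cite[(4.4)--(4.5)]{BCST26}. Smooth data do not guarantee this. Without
it, the conclusion can fail even under the localization bound (Example~\ref{ex:stuck}).
\end{itemize}
Theorems~\ref{thm:Lag} and~\ref{thm:Eul} with $q=2$ are the two theorems of \cite{BCST26} with
these properties made into assumptions, and with nothing else added. We need only the pointwise
part of the localization bound, not its integral part. The same proof gives a version with
$q=\infty$, for bounded $\bar Z$ and localization in $L^\infty$, which does not need the Fr\'echet
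expansion.

Our main contribution is the proof. Let $x$ and $p$ be the deviations of the state and costate.
Detectability and stabilizability provide positive definite quadratic forms $a(x)$ and $b(p)$. For
$N$ large, put
\[
F:=2a(x)-b(p)-3N\langle x,p\rangle,\qquad G:=2b(p)-a(x)+3N\langle x,p\rangle .
\]
Then $\ddt F\le-2\alpha F$ and $\ddt G\ge2\alpha G$ along the nonlinear Pontryagin system near
$\bar Z$. The unknown endpoint values $p(0)$ and $x(T)$ need no estimate, because $F$ is negative
definite in $p$ and $G$ is negative definite in $x$. Since $F+G=a+b$, adding the two Gr\"onwall
bounds gives \eqref{eq:claim}. This replaces the operator Riccati equation, the block
diagonalization, the weighted Duhamel estimate and the two observability inequalities of
\cite{BCST26}. No result of that paper is used.

\paragraph*{Related works.}
The Riccati method of \cite{BCST26} comes from \cite{TZ15,TZZ18}. In finite dimension, there are
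also proofs by invariant manifolds \cite{SZ21} and, for linear-quadratic problems, by flatness
\cite{FLT26}. Gr\"une, Schaller and Schiela \cite{GSS20,GSS21} avoid Riccati theory in Hilbert
spaces. They bound the inverse of the linearized optimality system uniformly in $T$, pass to
exponentially weighted spaces, and apply an implicit function theorem. Our estimate needs none of
these three steps, although the existence result in the Appendix follows a similar scheme.

Our ingredients are classical. Indefinite quadratic Lyapunov functions are a standard tool for
exponential dichotomies \cite{DK74,Cop78}. The monotonicity of $\langle x,p\rangle$ was used by
Rockafellar \cite{Roc76} and by Porretta and Zuazua \cite{PZ13}, and quadratic storage functions
built from detectability appear in \cite{GG21}. The closest arguments we know are those of Cirant
and De~Bernardi \cite[Section~1.1]{CDB25} and Yang \cite{Yan26}. The former correct
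$\langle x,p\rangle$ by a quadratic term, under symmetry and positivity conditions. The latter
combines it with forward and adjoint energies in time-weighted integrals, for stable linear systems
with convex costs. We have not found the pair $(F,G)$ in the literature. The splitting of the
Eulerian hypotheses into horizontal and vertical parts is due to \cite{BCST26}, and the use of
superposition to pass between the two frameworks follows \cite{CLOS22,AK25}.

\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} fixes the setting. The two theorems are proved in Sections~\ref{sec:Lag}
and~\ref{sec:Eul}. Section~\ref{sec:sharp} and the Appendix discuss the added assumptions and are
not needed for these proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Random variables and optimal transport.}
Let $(\Omega,\P)$ be a standard atomless probability space. Every Borel probability measure on a
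Polish space is the law of a random variable on $\Omega$. The same holds on any subset of positive
measure, with the conditioned probability. We write $\|\cdot\|_q$ for the norm of $L^q_\P$, and
$\|\cdot\|$ for the $L^2_\P$ norm and the associated operator norm. The Wasserstein distance of
order $q\in\{2,\infty\}$ is $W_q$, and $\Gamma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$.

We shall use the \emph{superposition principle} \cite[Theorem~8.2.1]{AGS08}. Let $\nu(\cdot)$ be a
narrowly continuous curve of probability measures on $\R^n$ solving
$\partial_t\nu+\mathrm{div}(V\nu)=0$, with $V$ Borel and
$\int_0^T\!\int|V|^2\dd\nu(t)\dd t<\infty$. Then the $\nu(t)$ are the time marginals of a
probability measure on $C^0([0,T],\R^n)$ concentrated on absolutely continuous integral curves
of~$V$.

\paragraph*{Derivatives of lifts.}
For a function $\Phi$ of a measure, let $\widetilde\Phi(Z):=\Phi(Z_\sharp\P)$. Derivatives with
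respect to measures are taken in the sense of Lions \cite[Chapter~5]{CD18}. With
$\Bnu=Z_\sharp\P$, we use the notation
\begin{equation}\label{eq:lift}
\begin{aligned}
\nabla\widetilde\Phi(Z)&:=\nabla_{\Bnu}\Phi(\Bnu)\circ Z,\\
\big(\nabla^2\widetilde\Phi(Z)h\big)(\omega)&:=\D_z\nabla_{\Bnu}\Phi(\Bnu)(Z(\omega))\,h(\omega)
+\int_\Omega\nabla^2_{\Bnu}\Phi(\Bnu)(Z(\omega),Z(\omega'))\,h(\omega')\dd\P(\omega').
\end{aligned}
\end{equation}
The operator $\nabla^2\widetilde\Phi(Z)$ is symmetric. By the chain rule, it gives the directional
derivative of $\nabla\widetilde\Phi$ when $Z$ and $h$ are bounded. It need not be a Fr\'echet
derivative in $L^2$, even for $\Phi(\Bnu)=\int f\dd\Bnu$ with $f\in C_c^\infty$
\cite[Remark~5.80]{CD18}.

\paragraph*{Meanfield optimal control.}
The following standing assumptions are contained in those used in \cite{BCST26}.

\begin{hypH}\leavevmode
\begin{enumerate}
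\item[$(i)$] The control set $U$ is a linear subspace of $\R^m$.
\item[$(ii)$] The maps $v$, $L$ and $\varphi$ are twice continuously differentiable, jointly in
their variables $(\mu,x,u)\in\Pcal_2(\R^d)\times\R^d\times U$. Their derivatives are bounded on
bounded sets, and the second derivatives of $\varphi$ are bounded.
\item[$(iii)$] In the variable $u$, the map $v$ is affine and $L$ is convex.
\end{enumerate}
\end{hypH}

For $z=(x,p,u)\in\Esf:=\R^{2d}\times U$, let $H(\mu,z):=\langle p,v(\mu,x,u)\rangle-L(\mu,x,u)$.
The relaxed Hamiltonian is $\Hcal(\Bnu):=\int_\Esf H(\mu,z)\dd\Bnu(z)$, where
$\mu=\pi^1_\sharp\Bnu$. Its lift is $\tH$, and its gradient is
\[
\nabla_{\Bnu}\Hcal(\Bnu)(z)=\nabla_zH(\mu,z)+\Big(\int_\Esf\nabla_\mu H(\mu,z')(x)\dd\Bnu(z'),\,0,\,0\Big).
\]
A \emph{Lagrangian Pontryagin triple} is a curve $Z=(X,\Psi,u)$, with $(X,\Psi)$ absolutely
continuous in $L^2_\P$ and $u$ square-integrable, such that $X(0)=X^0$,
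$\Psi(T)=-\nabla\tphi(X(T))$ and
\begin{equation}\label{eq:PMP}
\big(-\dot\Psi(t),\dot X(t),0\big)=\nabla\tH(Z(t))\qquad\text{for a.e. }t\in[0,T].
\end{equation}
An element $\bar Z=(\bar X,\bar\Psi,\bar u)\in L^2_\P(\Omega,\Esf)$ is \emph{stationary} if
$\nabla\tH(\bar Z)=0$.

An \emph{Eulerian Pontryagin triple} consists of a continuous curve $\nu(\cdot)$ in
$\Pcal_2(\R^{2d})$, with first marginal $\mu(\cdot)$, and a square-integrable Borel control $\uE$.
They satisfy $\mu(0)=\mu^0$, $\nu(T)=(\Id,-\nabla_\mu\varphi(\mu(T)))_\sharp\mu(T)$ and
$\partial_t\nu+\mathrm{div}(V\nu)=0$, where $V=(V_x,V_p)$ and
\[
(-V_p,V_x,0)(t,x,p)=\nabla_{\Bnu}\Hcal(\Bnu(t))\big(x,p,\uE(t,x)\big),\qquad
\Bnu(t):=(\pi^1,\pi^2,\uE(t)\circ\pi^1)_\sharp\nu(t),
\]
for a.e.\ $t$ and $\nu(t)$-a.e.\ $(x,p)$.\footnote{The field displayed in
\cite[Theorem~2.9]{BCST26} omits the derivatives of $L$. We include them, as the correspondence
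with \eqref{eq:PMP} used there requires.} A pair $(\bar\nu,\buE)$ is \emph{stationary} if
$\bar\Bnu:=(\pi^1,\pi^2,\buE\circ\pi^1)_\sharp\bar\nu$ lies in $\Pcal_2(\Esf)$ and
$\nabla_{\Bnu}\Hcal(\bar\Bnu)=0$ holds $\bar\Bnu$-a.e.

Since $U$ is a subspace, the maximization condition of Pontryagin's principle \cite{AK25} implies
$\nabla_uH=0$. The optimal Pontryagin triples of \cite{BCST26} are therefore Pontryagin triples in
our sense, and optimality will play no further role. Controls are defined up to null sets of times.
Accordingly, the estimates below hold for all $t$ for states and costates, and for a.e.\ $t$ for
controls.

\paragraph*{Linearization.}
Fix a stationary triple $\bar Z$ and an exponent $q\in\{2,\infty\}$.

\begin{hypR}
If $q=2$, the maps $\nabla\tH$ and $\nabla\tphi$ are Fr\'echet differentiable in $L^2$ at $\bar Z$
and $\bar X$, with the derivatives \eqref{eq:lift}. If $q=\infty$, the triple $\bar Z$ is
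essentially bounded.
\end{hypR}

\begin{lem}[Remainder estimate]\label{lem:rem}
Under \textup{(H)} and \textup{(R$_q$)}, for each $\eps>0$ there is $r>0$ such that
\begin{equation}\label{eq:rem}
\begin{aligned}
\|\nabla\tH(\bar Z+h)-\nabla^2\tH(\bar Z)h\|&\le\eps\|h\|&&\text{if }\|h\|_q\le r,\\
\|\nabla\tphi(\bar X+\xi)-\nabla\tphi(\bar X)-\nabla^2\tphi(\bar X)\xi\|&\le\eps\|\xi\|&&\text{if }\|\xi\|_q\le r.
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
For $q=2$, this is the hypothesis. If $q=\infty$ and $\|h\|_\infty\le1$, then $\bar Z+h$ takes
values in a fixed compact ball $Q$. The coefficients in \eqref{eq:lift} are uniformly continuous on
the compact set $\Pcal(Q)\times Q^2$. Hence $\nabla^2\tH(\bar Z+h)\to\nabla^2\tH(\bar Z)$ as
$\|h\|_\infty\to0$, in the operator norms of both $L^2$ and $L^\infty$. Integrating along the
segment from $\bar Z$ to $\bar Z+h$ gives the first inequality. The second is proved in the same
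way.
\end{proof}

\section{Exponential turnpike theorems}

\subsection{Turnpike in the Lagrangian framework}\label{sec:Lag}

Denote the blocks of $\nabla^2\tH(\bar Z)$ by $\tH_{XX}$, $\tH_{X\Psi}$, and so on. A bounded
operator $A$ is \emph{stable} if $\|e^{sA}\|$ decays exponentially as $s\to+\infty$. A pair $(A,B)$
is \emph{stabilizable} if $A+BK$ is stable for some bounded $K$. The next hypotheses are those of
\cite{BCST26}.

\begin{hypLT}
The operator $\nabla^2\tH(\bar Z)$ is bounded, and its blocks have the following properties.
\begin{enumerate}
\item[$(i)$] $\tH_{uu}$ has a bounded inverse.
\item[$(ii)$] $\tH_{Xu}\tH_{uu}^{-1}\tH_{uX}-\tH_{XX}=C^\star C$ for some bounded operator $C$.
\item[$(iii)$] With $A:=\tH_{\Psi X}-\tH_{\Psi u}\tH_{uu}^{-1}\tH_{uX}$, both $(A,\tH_{\Psi u})$
and $(A^\star,C^\star)$ are stabilizable.
\end{enumerate}
\end{hypLT}

\begin{thm}[Local exponential turnpike, Lagrangian form]\label{thm:Lag}
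Assume \textup{(H)}, and let $\bar Z$ be a stationary triple satisfying \textup{(LT)} and
\textup{(R$_q$)}, where $q\in\{2,\infty\}$. There exist $\eps,\alpha,c>0$, depending only on
$\nabla^2\tH(\bar Z)$, and $r>0$ with the following property. If
$\|\nabla^2\tphi(\bar X)\|\le\eps$, then for all $T>0$ and $X^0$, every Lagrangian Pontryagin
triple such that
\begin{equation}\label{eq:tube}
\|Z(t)-\bar Z\|_q\le r\qquad\text{for a.e. }t\in[0,T]
\end{equation}
satisfies, on $[0,T]$,
\begin{equation}\label{eq:Lag}
\|Z(t)-\bar Z\|\le c\Big(\|X^0-\bar X\|\,e^{-\alpha t}
+\|\nabla\tphi(\bar X)+\bar\Psi\|\,e^{-\alpha(T-t)}\Big).
\end{equation}
In particular, \eqref{eq:small} and \eqref{eq:tube} imply \eqref{eq:claim}.
\end{thm}

The proof rests on the following lemma.

\begin{lem}[A pair of Lyapunov forms]\label{lem:forms}
Let $A,B,C$ be bounded operators between real Hilbert spaces, with $(A,B)$ and
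$(A^\star,C^\star)$ stabilizable. For $y=(x,p)$, let
\[
\Lcal y:=\big(Ax+BB^\star p,\ C^\star Cx-A^\star p\big).
\]
There exist continuous quadratic forms $F,G$ and a constant $\kappa\ge1$ such that, for all $y$,
\begin{enumerate}
\item[$(a)$] $\langle\nabla F(y),\Lcal y\rangle\le-\|y\|^2$ and
$\langle\nabla G(y),\Lcal y\rangle\ge\|y\|^2$;
\item[$(b)$] $F(y)\le\kappa\|x\|^2$ and $G(y)\le\kappa\|p\|^2-\kappa^{-1}\|x\|^2$;
\item[$(c)$] $\|y\|^2\le\kappa\big(F(y)+G(y)\big)$;
\item[$(d)$] $\|\nabla F(y)\|,\|\nabla G(y)\|\le\kappa\|y\|$, and hence
$F(y),G(y)\le\frac\kappa2\|y\|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Taking adjoints in the two assumptions, we find bounded $K_1,K_2$ such that $A_1:=A+K_1C$ and
$A_2:=A^\star+K_2B^\star$ are stable. Let $P_i:=2\int_0^\infty e^{sA_i^\star}e^{sA_i}\dd s$. Then
\[
\langle P_i\xi,A_i\xi\rangle=\int_0^\infty\tfrac{\mathrm d}{\mathrm ds}\|e^{sA_i}\xi\|^2\dd s=-\|\xi\|^2,
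\]
and $P_i$ is coercive because $\|e^{sA_i}\xi\|\ge e^{-s\|A_i\|}\|\xi\|$. Set
$a:=\langle P_1x,x\rangle$, $b:=\langle P_2p,p\rangle$ and $\sigma:=\langle x,p\rangle$, and let a
prime denote the derivative at $y$ in the direction $\Lcal y$. By Young's inequality, for every
large enough constant $N$,
\begin{align*}
\sigma'&=\|Cx\|^2+\|B^\star p\|^2,\\
a'&=-2\|x\|^2+2\langle P_1x,\,BB^\star p-K_1Cx\rangle\le-\|x\|^2+N\sigma',\\
b'&=2\|p\|^2+2\langle P_2p,\,C^\star Cx+K_2B^\star p\rangle\ge\|p\|^2-N\sigma'.
\end{align*}
Therefore $F:=2a-b-3N\sigma$ and $G:=2b-a+3N\sigma$ satisfy $(a)$. Now take $\kappa$ large. Item
$(b)$ follows from Young's inequality and the coercivity of $b$ and $a$. Item $(c)$ follows from
$F+G=a+b$, and $(d)$ from continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lag}]
By (H)-$(iii)$, the block $\tH_{uu}$ is the multiplication by $-\nabla^2_{uu}L\le0$. Since it is
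invertible, we may set $B:=\tH_{\Psi u}(-\tH_{uu})^{-1/2}$, and $(A,B)$ is stabilizable. Let
$\Lcal,F,G,\kappa$ be given by Lemma~\ref{lem:forms}.

\medskip\noindent\textit{Step 1 -- Elimination of the control.}
Write $z=(x,p,w):=Z-\bar Z$, $y:=(x,p)$ and
$\rho=(\rho_X,\rho_\Psi,\rho_u):=\nabla\tH(Z)-\nabla^2\tH(\bar Z)z$. We solve the third component
of \eqref{eq:PMP} for $w$ and substitute in the other two. As $\tH_{\Psi\Psi}=0$, this gives
\begin{align*}
w&=-\tH_{uu}^{-1}\big(\tH_{uX}x+\tH_{u\Psi}p+\rho_u\big),\\
\dot y&=\Lcal y+\big(\rho_\Psi-\tH_{\Psi u}\tH_{uu}^{-1}\rho_u,\ \tH_{Xu}\tH_{uu}^{-1}\rho_u-\rho_X\big).
\end{align*}
So there is $k\ge1$, depending only on $\nabla^2\tH(\bar Z)$, such that
\begin{equation}\label{eq:k}
\|z\|\le k(\|y\|+\|\rho\|)\qquad\text{and}\qquad\|\dot y-\Lcal y\|\le k\|\rho\|.
\end{equation}
Fix $\eps:=1/(4\kappa k^2)$ and take $r$ from Lemma~\ref{lem:rem}. By \eqref{eq:tube}, we have
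$\|\rho\|\le\eps\|z\|$ for a.e.\ $t$. Hence
\begin{equation}\label{eq:reduced}
\|z\|\le2k\|y\|\qquad\text{and}\qquad\|\dot y-\Lcal y\|\le\frac{\|y\|}{2\kappa}.
\end{equation}

\noindent\textit{Step 2 -- Two Gr\"onwall inequalities.}
By \eqref{eq:reduced} and items $(a)$ and $(d)$,
\begin{equation}\label{eq:FG}
\ddt F(y)\le-\tfrac12\|y\|^2\le-\tfrac1\kappa F(y),\qquad
\ddt G(y)\ge\tfrac12\|y\|^2\ge\tfrac1\kappa G(y).
\end{equation}
We integrate the first inequality on $[0,t]$ and the second on $[t,T]$. Adding the results and
using $(c)$, we get
\begin{equation}\label{eq:sum}
\kappa^{-1}\|y(t)\|^2\le e^{-t/\kappa}F(y(0))+e^{-(T-t)/\kappa}G(y(T)).
\end{equation}

\noindent\textit{Step 3 -- Boundary conditions.}
Let $\eta:=\|\nabla\tphi(\bar X)+\bar\Psi\|$. Closed balls of $L^q$ are closed in $L^2$, so
$\|x(T)\|_q\le r$ by continuity. The terminal condition and \eqref{eq:rem} then give
$\|p(T)\|\le\eta+2\eps\|x(T)\|$. By $(b)$ and the choice of $\eps$,
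\[
F(y(0))\le\kappa\|X^0-\bar X\|^2,\qquad
G(y(T))\le2\kappa\eta^2+\big(8\kappa\eps^2-\kappa^{-1}\big)\|x(T)\|^2\le2\kappa\eta^2 .
\]
Together with \eqref{eq:sum} and \eqref{eq:reduced}, this proves \eqref{eq:Lag} with
$\alpha=1/(2\kappa)$ and $c=3k\kappa$.
\end{proof}

\begin{rmk}[Global estimates]
The radius $r$ enters only through \eqref{eq:rem}. If these inequalities hold on all of $L^2$, as
they do for linear-quadratic problems, then \eqref{eq:tube} can be deleted.
\end{rmk}

\begin{rmk}[Convex terminal costs]
If $S:=\nabla^2\tphi(\bar X)$ is nonnegative, it need not be small, provided the constants may
depend on $\|S\|$. Indeed, taking $N\ge\|P_2\|\|S\|$ gives $G(x,-Sx)\le-a(x)$. Thus
$G(x,p)\le\kappa\|p+Sx\|^2-\kappa^{-1}\|x\|^2$ for $\kappa$ large, and Step~3 applies with
$p(T)+Sx(T)$ in place of $p(T)$.
\end{rmk}

\subsection{Turnpike in the Eulerian framework}\label{sec:Eul}

Let $(\bar\nu,\buE)$ be stationary and put $\bar\mu:=\pi^1_\sharp\bar\nu$. The Wasserstein Hessian
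of $\Hcal$ at $\bar\Bnu$ is the operator $\Mcal+\Kcal$ on $L^2_{\bar\Bnu}(\Esf,\Esf)$. Here $\Mcal$
is the multiplication by $\D_z\nabla_{\Bnu}\Hcal(\bar\Bnu)$, and $\Kcal$ is the integral operator
with kernel $\nabla^2_{\Bnu}\Hcal(\bar\Bnu)$. The horizontal and vertical hypotheses of
\cite{BCST26} can be stated together.

\begin{hypET}
The conditions \textup{(LT)} hold with $\Mcal+\Kcal$ in place of $\nabla^2\tH(\bar Z)$, and also
with $\Mcal$ in its place.
\end{hypET}

All standard atomless spaces are isomorphic, so we may take $\Omega=\Esf\times[0,1]$ and
$\P=\bar\Bnu\otimes\mathrm{Leb}$. The \emph{canonical realization} of $\bar\Bnu$ is
$\bar Z(z,s):=z$. It is stationary by \eqref{eq:lift}. For this realization, (R$_\infty$) means
that $\bar\Bnu$ has compact support.

\begin{lem}[Lifting the hypotheses]\label{lem:ETLT}
Under \textup{(ET)}, the canonical realization satisfies \textup{(LT)}.
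\end{lem}

\begin{proof}
Identify $L^2_\P$ with $L^2_{\bar\Bnu}\otimes L^2(0,1)$, and let $\Pi$ be the orthogonal projection
of $L^2(0,1)$ onto the constants. By \eqref{eq:lift},
\[
\nabla^2\tH(\bar Z)=\Mcal\otimes\Id+\Kcal\otimes\Pi=(\Mcal+\Kcal)\otimes\Pi+\Mcal\otimes(\Id-\Pi).
\]
The map $(S_1,S_2)\mapsto S_1\otimes\Pi+S_2\otimes(\Id-\Pi)$ respects sums, products, adjoints,
inverses and exponentials, and its value has norm $\max(\|S_1\|,\|S_2\|)$. Applying it to the
operators $C$ and to the stabilizing feedbacks given by (ET) produces those required by (LT).
\end{proof}

\begin{lem}[The turnpike has finite support]\label{lem:atoms}
Assume \textup{(H)}. The law of a stationary triple $\bar Z$ satisfying \textup{(LT)} and
\textup{(R$_q$)} has finite support. If $q=2$, it is a Dirac mass.
\end{lem}

\begin{proof}
Let $r$ be as in Theorem~\ref{thm:Lag}. Suppose that $Z'$ has the same law as $\bar Z$ and that
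$\|Z'-\bar Z\|_q\le r$. By \eqref{eq:lift}, $Z'$ is a constant solution of \eqref{eq:PMP}. The
inequalities \eqref{eq:reduced} and \eqref{eq:FG} use no boundary condition, and they force
$Z'=\bar Z$.

Now let $z_1\ne z_2$ be in the support, and let $0<\delta<|z_1-z_2|/2$. Choose sets
$\Omega_1,\Omega_2$ of equal measure in $(0,\delta]$ such that $|\bar Z-z_i|<\delta$ on $\Omega_i$.
Define $Z'$ by exchanging the conditional laws of $\bar Z$ on these two sets, and $Z'=\bar Z$
elsewhere. Then $Z'\neq\bar Z$, the two variables have the same law, and
\[
\|Z'-\bar Z\|_\infty\le|z_1-z_2|+2\delta,\qquad\|Z'-\bar Z\|\le\sqrt{2\delta}\,\big(|z_1-z_2|+2\delta\big).
\]
Let $\delta\to0$. For $q=2$, we reach a contradiction. For $q=\infty$, we get $|z_1-z_2|\ge r$, so
the support, which is bounded, is finite.
\end{proof}

\begin{thm}[Local exponential turnpike, Eulerian form]\label{thm:Eul}
Assume \textup{(H)}. Let $(\bar\nu,\buE)$ be stationary and satisfy \textup{(ET)}, and let its
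canonical realization satisfy \textup{(R$_q$)}, where $q\in\{2,\infty\}$. There exist
$\eps,\alpha,c>0$, depending only on $\Mcal$ and $\Kcal$, and $r'>0$ with the following property.
If
\begin{equation}\label{eq:smallE}
\|\D_x\nabla_\mu\varphi(\bar\mu)\|_{C^0}+\|\nabla^2_\mu\varphi(\bar\mu)\|_{C^0}\le\eps,
\end{equation}
then for all $T>0$ and $\mu^0$, every Eulerian Pontryagin triple such that
$W_q(\Bnu(t),\bar\Bnu)\le r'$ for a.e.\ $t$ satisfies, on $[0,T]$,
\begin{multline}\label{eq:Eul}
W_2(\nu(t),\bar\nu)+\inf_{\gamma\in\Gamma(\mu(t),\bar\mu)}\|\uE(t)\circ\pi^1-\buE\circ\pi^2\|_{L^2_\gamma}\\
\le c\Big(W_2(\mu^0,\bar\mu)\,e^{-\alpha t}
+\|\nabla_\mu\varphi(\bar\mu)\circ\pi^1+\pi^2\|_{L^2_{\bar\nu}}\,e^{-\alpha(T-t)}\Big).
\end{multline}
\end{thm}

The smallness condition of \cite[Theorem~4.8]{BCST26} implies \eqref{eq:smallE} and bounds both
prefactors in \eqref{eq:Eul} by $\eps$, so \eqref{eq:Eul} contains the estimate stated there.

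\begin{proof}
By Lemma~\ref{lem:ETLT}, Theorem~\ref{thm:Lag} applies to the canonical realization $\bar Z$ and
provides $\eps,\alpha,c,r$. By Lemma~\ref{lem:atoms}, $\bar\Bnu=\sum_{i=1}^n\lambda_i\delta_{z_i}$
with $\lambda_i>0$ and $z_i=(x_i,p_i,\buE(x_i))$, the pairs $(x_i,p_i)$ being distinct. Put
$\Omega_i:=\{\bar Z=z_i\}$. Choose $r'\le r$ such that $2r'$ is less than all nonzero distances
$|x_i-x_j|$ and $|p_i-p_j|$. If $q=\infty$, let $Q_i\subset\Esf$ be the closed ball of radius $r'$
about $z_i$. If $q=2$, then $n=1$ and we let $Q_1:=\Esf$.

For a.e.\ $t$, the localization assumption gives $\Bnu(t)(Q_i)=\lambda_i$ for all $i$. So there are
random variables of law $\Bnu(t)$ which map each $\Omega_i$ into $Q_i$, and any such variable is
within $r'$ of $\bar Z$ in $L^q$. By \eqref{eq:rem}, the norm of $V(t)$ in $L^2_{\nu(t)}$ is then
essentially bounded in $t$. The superposition principle yields a measure $\Lambda$ on integral
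curves of $V$ with time marginals $\nu(t)$.

The projections of the sets $Q_i$ on $\R^{2d}$ are closed and disjoint. By Fubini's theorem and
continuity, $\Lambda$-almost every curve stays in a single one of them, and this is the $i$-th with
probability $\lambda_i$. Choose a random curve $(X,\Psi)$ of law $\Lambda$ which stays in the
$i$-th projection on $\Omega_i$, and set $Z(t):=\big(X(t),\Psi(t),\uE(t,X(t))\big)$. Since $Z(t)$
has law $\Bnu(t)$, formula \eqref{eq:lift} shows that $Z$ is a Lagrangian Pontryagin triple with
$X^0:=X(0)$. For a.e.\ $t$, it maps each $\Omega_i$ into $Q_i$ almost surely, so \eqref{eq:tube}
holds. Moreover, $\|\nabla^2\tphi(\bar X)\|\le\eps$ by \eqref{eq:lift} and \eqref{eq:smallE}. Thus
\eqref{eq:Lag} holds.

By the choice of $r'$, the point of $\operatorname{supp}\bar\mu$ nearest to $X^0$ is almost surely
$\bar X$, so that $\|X^0-\bar X\|=W_2(\mu^0,\bar\mu)$. The terminal prefactors in \eqref{eq:Lag}
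and \eqref{eq:Eul} agree by \eqref{eq:lift}. Finally, the couplings induced by $(Z(t),\bar Z)$
bound the two terms on the left of \eqref{eq:Eul} by $\|(X,\Psi)(t)-(\bar X,\bar\Psi)\|$ and
$\|u(t)-\bar u\|$. This proves \eqref{eq:Eul}, with $2c$ in place of $c$.
\end{proof}

\subsection{On the two added assumptions}\label{sec:sharp}

In both examples below, $U=\R^d$, $\varphi=0$, the data are smooth and $L$ is strongly convex in
$u$. The origin is the unique global minimizer of the static problem, and $\bar Z=0$ is stationary.
The Hessian there is that of $\langle p,u\rangle-\frac12(|x|^2+|u|^2)$. So (LT) and (ET) hold with
$\Kcal=0$, $A=0$ and $B=C=\Id$, as do the standing hypotheses of \cite{BCST26}. The smallness
conditions of that paper reduce to $\|X^0\|\le\eps$ and $W_2(\mu^0,\delta_0)\le\eps$.

\begin{ex}[Localization cannot be dropped]\label{ex:far}
Let $d=2$. Let $g\in C_c^\infty(\R^2,\R^2)$ vanish near the origin and satisfy
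$g(\xi)=2(-\xi_2,\xi_1)$ on the unit circle. Take $X^0=0$ and
\[
v=u,\qquad L(\mu,x,u)=\tfrac12\big(|x|^2+|u|^2\big)-\Big\langle g\Big(\int\xi\dd\mu(\xi)\Big),u\Big\rangle .
\]
Both (R$_2$) and (R$_\infty$) hold. In either framework, replacing the state and control by their
means does not increase the cost, by Jensen's inequality. The resulting problem in $\R^2$ has a
minimizer by Tonelli's theorem, and its Euler--Lagrange equation gives a globally optimal
Pontryagin triple.

Running counterclockwise along the unit circle at unit speed costs $-1$ per unit time. So the
optimal cost tends to $-\infty$ as $T\to\infty$. On the other hand, \eqref{eq:claim} or its
Eulerian analogue would bound this cost below by $-2c\|g\|_{C^0}/\alpha$.
\end{ex}

\begin{ex}[Localization in $L^2$ is not enough without (R$_2$)]\label{ex:stuck}
Let $d=1$, $T>1$ and
\[
v=(1-x)u,\qquad L=\tfrac12(x^2+u^2),\qquad X^0=\mathbf 1_D\quad\text{with }\P(D)=T^{-4}.
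\]
Particles starting at $1$ cannot move. The unique optimal control is therefore $u=0$, with
Pontryagin triple $Z(t)=(1,t-T,0)\mathbf 1_D$. As $T\to\infty$, both $\sup_t\|Z(t)\|$ and
$\int_0^T\|Z(t)\|^2\dd t$ tend to zero. Hence \eqref{eq:small} and the a priori bound
\cite[(4.6)]{BCST26} hold for large $T$. Yet $\|X(T/2)\|=T^{-2}$, which contradicts
\eqref{eq:claim}.

The laws of these triples give an Eulerian counterexample. They are optimal because every
admissible curve conserves $\mu(t)(\{1\})$. To see this, test the continuity equation with
$\psi(j(x-1))$, where $\psi\in C^1_c(\R)$ and $\psi(0)=1$, and let $j\to\infty$ by dominated
convergence.
\end{ex}

Localized triples do exist for small data. The following complement is proved in the Appendix.

\begin{prop}[Existence of localized triples]\label{prop:exist}
Assume \textup{(H)}, \textup{(LT)} and \textup{(R$_q$)}. If $q=2$, assume also that $\nabla\tH$ and
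$\nabla\tphi$ are $C^1$ near $\bar Z$ and $\bar X$. For each $r>0$ there is $\eps_0>0$, depending
on $\varphi$ only through the modulus of continuity of $\nabla^2\tphi$ at $\bar X$, such that if
\[
\|X^0-\bar X\|_q+\|\nabla\tphi(\bar X)+\bar\Psi\|_q+\|\nabla^2\tphi(\bar X)\|_{L^q\to L^q}\le\eps_0,
\]
then for every $T>0$ some Lagrangian Pontryagin triple satisfies \eqref{eq:tube}.
\end{prop}

In particular, \cite[Theorem~4.1]{BCST26} holds as printed when the two lifts are $C^2$ near the
stationary triple and the Pontryagin system has at most one solution. In general, the localized
triple need not be globally optimal, as Example~\ref{ex:far} shows.

\section{Conclusion and perspectives}

Near a stabilizable and detectable stationary triple at which the remainder estimate
\eqref{eq:rem} holds, the turnpike property follows from the two scalar inequalities
\eqref{eq:FG}. We leave two questions open.
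\begin{itemize}
\item[$\diamond$] Which global conditions force minimizers to be localized? By
Example~\ref{ex:far}, uniqueness of the static minimizer is not enough.
\item[$\diamond$] Lemma~\ref{lem:atoms} shows that our hypotheses allow only finitely supported
turnpikes. Diffuse stationary measures call for hypotheses which disregard rearrangements of the
particles. Is there an analogue of $(F,G)$ in that setting?
\end{itemize}

\appendix
\section{Appendix: proof of Proposition~\ref{prop:exist}}

\noindent\textit{Step 1 -- The linear problem.}
Given $\rho\in C^0([0,T],L^q)$ and $\xi_0,\xi_T\in L^q$, consider the problem
\begin{equation}\label{eq:linear}
(-\dot p,\dot x,0)=\nabla^2\tH(\bar Z)z+\rho,\qquad x(0)=\xi_0,\qquad p(T)=\xi_T,
\end{equation}
with unknown $z=(x,p,w)$. We claim that it has a unique solution in $C^0([0,T],L^q)$, and that
\begin{equation}\label{eq:linest}
\sup_t\|z(t)\|_q\le c_0\Big(\|\xi_0\|_q+\|\xi_T\|_q+\sup_t\|\rho(t)\|_q\Big)
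\end{equation}
with $c_0$ independent of $T$. Every solution satisfies \eqref{eq:k}. By Lemma~\ref{lem:forms} and
Young's inequality,
\[
\ddt F(y)\le-\tfrac1\kappa F(y)+\tfrac12\kappa^2k^2\|\rho\|^2,\qquad
\ddt G(y)\ge\tfrac1\kappa G(y)-\tfrac12\kappa^2k^2\|\rho\|^2 .
\]
Integrating and adding as before gives \eqref{eq:linest} in the $L^2$ norms, and hence uniqueness.

By Lemma~\ref{lem:atoms}, $\bar Z$ has finitely many level sets $\Omega_i$ of positive measure. By
\eqref{eq:lift}, the Hessian preserves the finite-dimensional space $\mathsf H$ of functions which
are constant on each $\Omega_i$. On $\mathsf H^\perp$, it acts as the multiplication by a constant
matrix $M_i$ on each $\Omega_i$. So \eqref{eq:linear} splits into one problem in $\mathsf H$ and,
for a.e.\ $\omega\in\Omega_i$, one problem in $\Esf$ with matrix $M_i$.

The first problem inherits the $L^2$ estimate. So do the others, as one sees by multiplying their
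solutions by a fixed nonzero bounded scalar function of mean zero supported in $\Omega_i$. After
elimination of $w$, these are finite-dimensional linear two-point problems with as many boundary
conditions as unknowns, so uniqueness implies solvability. Their solution operators are linear and
do not depend on $\omega\in\Omega_i$, so they preserve measurability, integrability and zero means
on $\Omega_i$. Adding the two components solves \eqref{eq:linear}. For $q=\infty$, the estimate
\eqref{eq:linest} follows from the estimates at each $\omega$ and the equivalence of norms
on~$\mathsf H$.

\medskip\noindent\textit{Step 2 -- Fixed point.}
Let $r_0\le r$. To each $z$ in the closed ball of radius $r_0$ of $C^0([0,T],L^q)$, associate the
solution of \eqref{eq:linear} with data
\[
\rho=\nabla\tH(\bar Z+z)-\nabla^2\tH(\bar Z)z,\qquad\xi_0=X^0-\bar X,\qquad
\xi_T=-\nabla\tphi(\bar X+x(T))-\bar\Psi .
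\]
Both gradients are $C^1$ in $L^q$ near the stationary triple. This is assumed for $q=2$, and it
follows from the proof of Lemma~\ref{lem:rem} for $q=\infty$. By \eqref{eq:linest}, the map is
therefore $\frac12$-Lipschitz once $r_0$ and $\eps_0$ are small, independently of $T$. It sends $0$
to an element of norm at most $c_0\eps_0$, so it preserves the ball if $c_0\eps_0\le r_0/2$. Its
fixed point $z$ gives the required triple $\bar Z+z$. \qed

\end{document}
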